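# The Lifetime of Equivariant Architectures under Free Training: A Finite-Width View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass and Fontbona proved that a network initialized with an equivariant architecture, and trained freely on symmetric data, keeps that architecture in the mean-field limit. We determine how long this lasts for the network itself, with $N$ units and discrete noisy SGD. The answer depends on one number $\alpha\in[0,\infty]$, the positive zero of a moment Lyapunov function of the limiting problem. Take step size $1/N$. If $\alpha>1$, the parameter distribution follows the equivariant mean-field flow up to time $N^{(\alpha-1)/2-o(1)}$. If $\alpha>2$, every unit stays close to the equivariant subspace up to time $N^{\alpha/2-1-o(1)}$. Under a non-degeneracy condition on the gradient noise, the latter exponent is exact, and for $0<\alpha<2$ the first unit leaves after a time of order $\log N$. We obtain the corresponding exponents for other step sizes and for the loss of polynomially many units. The results hold for every compact group and do not require weak interaction between units. An explicit network realizes every value of $\alpha$.

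## 1 Introduction

A symmetry of a learning task can be built into a neural network through an Equivariant Architecture (**EA**), imposed by Feature Averaging (**FA**), or encouraged by Data Augmentation (**DA**). Maass and Fontbona [1] compared these techniques in the Mean-Field (**MF**) limit; see also Hajjar and Chizat [2]. They call a parameter law *strongly invariant* (**SI**) if it is carried by the subspace of parameters fixed by the group, which encodes the EA. Their Theorems 5 and 6 say that, for symmetric data, the MF dynamics of unconstrained SGD keeps an SI law SI, and coincides with the MF dynamics of DA, FA and EA.

These theorems describe a finite network on a time interval that is fixed as the width $N$ grows. At finite $N$, each sample pushes the parameters off the subspace, and training may amplify the displacement. Quantitative MF estimates of Gronwall type [7, 8] control it up to times of order $\log N$ at best. Uniform-in-time estimates use Langevin noise in all directions [9, 10], contraction under synchronous coupling [11], or fast decay of the loss [12]. None of these is assumed in the SI setting of [1], where the Langevin noise acts only along the subspace.

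We extend the SI theorem to polynomially long times and find the exact exponent of the time at which units leave. In particular, the four training schemes, which share one MF limit, behave differently at finite width. FA and EA never lose a unit. Free training and DA lose units after a logarithmic, polynomial or superpolynomial time, according to the value of one index.

The closest work on stability is by Nordenfors, Ohlsson and Flinth [3], who show that the equivariant subspace is invariant under the augmented gradient flow but may be unstable. Nordenfors and Flinth [4] make it attracting for that flow with a sufficiently large penalty. Huang, Flinth and Gerken [5] model augmented SGD near an equivariant minimum by an Ornstein–Uhlenbeck process. Chen et al. [6] study attraction to subspaces preserved by every sample gradient, whereas our subspace is preserved only on average. These works do not give exit times.

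The principle that a zero of the moment Lyapunov function produces power laws is classical [13, 14, 15]. It underlies the "bubbling" of attractors [16, 17], exit times of diffusions near invariant surfaces [18], and heavy tails in SGD [19]. Our contribution is to prove such a law for a growing number of interacting units that share their data noise. To control the interaction we use a Volterra equation and the convexity of the loss, an idea also found in [20].

Section 2 fixes the setting, Section 3 states the results, and Section 4 computes the index. The proofs are in the Supplementary Material (SuppMat).

## 2 Preliminaries

### 2.1 Shallow models, symmetries and projected noisy SGD

A compact group $G$ acts on finite-dimensional Euclidean spaces $\mathcal X,\mathcal Y,\mathcal Z$ of features, labels and parameters, through orthogonal representations $\rho,\hat\rho,M$. Let $E\subset\mathcal Z$ be the subspace of fixed points, $P$ the orthogonal projection onto it, and $F=E^\perp$. We assume that both $E$ and $F$ are nonzero. A law $\mu$ on $\mathcal Z$ is SI if $\mu(E)=1$.

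A unit $\sigma:\mathcal X\times\mathcal Z\to\mathcal Y$, possibly multi-layer, defines the model $\Phi_\mu(x)=\int\sigma(x,z)\,\mu(dz)$. Let $\pi$ be the law of a sample $\zeta=(X,Y)$, let $\ell$ be the loss, and let $\tau>0$ be the weight decay. The stochastic gradient and its mean are
$$h(\zeta,\mu,z)=D_z\sigma(X,z)^{\top}\nabla_1\ell(\Phi_\mu(X),Y)+\tau z,\qquad \bar h(\mu,z)=\mathbb E_\pi h(\zeta,\mu,z).$$
Write $\operatorname{av}_i=\frac1N\sum_{i=1}^N$. The projected noisy SGD of [1], with temperature $\beta>0$ and constant step $\varepsilon$, is
$$\theta_i^{k+1}=\theta_i^k-\varepsilon\,h\big(\zeta_k,\operatorname{av}_j\delta_{\theta_j^k},\theta_i^k\big)+\sqrt{2\beta}\,\big(B_i((k+1)\varepsilon)-B_i(k\varepsilon)\big).\tag{1}$$
The samples $\zeta_k\sim\pi$, the initial values $\theta_i^0\sim\mu_0$ and the standard Brownian motions $B_i$ on $E$ are all independent. The gradient is not projected.

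We take
$$\varepsilon=N^{-a+o(1)},\qquad 0<a<2.$$
The experiments of [1] have $a=1$. Put $\theta_i(t)=\theta_i^{\lfloor t/\varepsilon\rfloor}=u_i(t)+w_i(t)$, with $u_i\in E$ and $w_i\in F$, and put $\nu_t=\operatorname{av}_i\delta_{\theta_i(t)}$.

**Assumption 1.**

- The law $\pi$ is $G$-invariant, $\ell(\hat\rho_g y',\hat\rho_g y)=\ell(y',y)$, and $\sigma(\rho_gx,M_gz)=\hat\rho_g\sigma(x,z)$.
- The unit $\sigma$ is bounded and $C^3$ in $z$. The loss is convex and $C^3$ in its first argument.
- Some function $\Xi(x,y)\ge1$ with all $\pi$-moments finite bounds the first three derivatives of $\sigma(x,\cdot)$. It also bounds $\ell(\cdot,y)$ and its first three derivatives on the ball of radius $\|\sigma\|_\infty$.
- The law $\mu_0$ is SI and has all moments finite.

This covers the sigmoid units, Gaussian features and quadratic loss used in [1].

### 2.2 The mean-field flow on strongly invariant laws

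If $\mu$ is SI, then $\bar h(\mu,\cdot)$ is the gradient of a $G$-invariant function. Hence
$$\bar h(\mu,u)\in E\qquad\text{for every SI law }\mu\text{ and every }u\in E.\tag{2}$$
The common MF flow in [1, Theorems 5 and 6] is the law $\mu_t$ of the $E$-valued process
$$dZ_t=-\bar h(\mu_t,Z_t)\,dt+\sqrt{2\beta}\,dB_t,\qquad Z_0\sim\mu_0.\tag{3}$$
It converges to the unique minimizer $\mu_*$, among laws on $E$, of the risk regularized by weight decay and entropy [21, 22, 23]. The density of $\mu_*$ on $E$ is proportional to $e^{-V/\beta}$, where
$$V(z)=\mathbb E_\pi\big[\nabla_1\ell(\Phi_{\mu_*}(X),Y)\cdot\sigma(X,z)\big]+\tfrac\tau2|z|^2,\qquad z\in\mathcal Z.$$

### 2.3 Symmetry-leveraging techniques at finite width

DA is scheme (1) run on the symmetrized data law. Our results therefore apply to DA on non-symmetric data whenever the symmetrized law satisfies our assumptions.

FA replaces the unit by $\int_G\sigma(x,M_gz)\,dg$, and EA replaces it by $\sigma(x,Pz)$. At a configuration in $E^N$, both have the effect of replacing $h$ by $Ph$ in (1). These two schemes thus coincide and satisfy $w_i\equiv0$ for every $N$.

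## 3 The lifetime of strong invariance: main results

### 3.1 Lost units and the stability index

We start with what Gronwall's lemma gives.

**Proposition 1.** *Under Assumption 1, for all $N\ge1$, $\varepsilon\in(0,1]$, $t\ge0$ and $p\ge2$,*
$$\Big\|\sup_{s\le t}|w_i(s)|\Big\|_{L^p}\le C_p\sqrt\varepsilon\,e^{Ct},$$
*where $C$ does not depend on $p$.*

On bounded intervals, preservation of SI is thus an effect of the small step, and occurs at any width. The bound is useless beyond times of order $\log N$.

Fix any radius $\delta=\delta_N\to0$ with $\delta=N^{-o(1)}$. It may tend to zero arbitrarily slowly.

**Definition 1 (Lifetime).** Unit $i$ is *lost* at time $t$ if $|w_i(s)|>\delta$ for some $s\le t$. Otherwise it is *active*. For $0\le c<1-a/2$, let $\mathcal T_c$ be the first time at which at least $N^c$ units are lost. In particular, $\mathcal T_0$ is the time of the first loss.

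Let $H(u)$ be the $F\times F$ block of $\nabla^2V(u)$, for $u\in E$. Consider one unit moving in the equilibrium field, together with its transverse linearization:
$$dU_t=-\nabla V(U_t)\,dt+\sqrt{2\beta}\,dB_t,\qquad \dot\Psi_t=-H(U_t)\Psi_t,\quad\Psi_0=\mathrm{Id}_F.\tag{4}$$

**Definition 2 (Stability index).** For $p\ge0$ set
$$\Lambda(p)=\limsup_{t\to\infty}\frac1t\log\mathbb E_{\mu_*}\|\Psi_t\|^p,\qquad\alpha=\sup\{p>0:\Lambda(p)<0\},$$
with $\sup\emptyset=0$.

The function $\Lambda$ is finite, continuous and convex, and $\Lambda(0)=0$. If $0<\alpha<\infty$, it is therefore negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$. The index does not depend on $N$, $\varepsilon$ or $\mu_0$.

### 3.2 Strong invariance over polynomial times

**Theorem 1 (Persistence).** *Let Assumption 1 hold and let $\alpha>1$.*

1. *If $0\le c<1-a/2$ and $0<b<a\alpha/2+c-1$, then $\mathbb P(\mathcal T_c>N^b)\to1$.*
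2. *If $0<b<a(\alpha-1)/2$, then*
$$\sup_{t\le N^b}W_2(\nu_t,\mu_t)\to0\quad\text{in probability}.$$
*Moreover, for every $\kappa>0$, with probability tending to one,*
$$\sup_{t\le N^b}\operatorname{av}_i|w_i(t)|\le N^\kappa\sqrt\varepsilon.$$

**Remark 1.** Part 2 extends [1, Theorems 5 and 6] to finite networks trained far beyond the convergence time of the flow. The freely trained network reaches the EA optimum $\mu_*$ and stays near it. Up to a factor $N^\kappa$, its mean distance to $E$ remains at the scale $\sqrt\varepsilon$ of the gradient noise. Part 1 with $c=0$ controls all units simultaneously. The matrices $H(u)$ need not be positive.

### 3.3 The exact lifetime

A matching upper bound requires some transverse noise. Let $\chi(\zeta,u)$ be the $F$-component of $h(\zeta,\mu_*,u)$, for $u\in E$. It is centered by (2).

**Assumption 2.** For every nonzero $e\in F$, the map $u\mapsto e\cdot\chi(\cdot,u)\in L^2(\pi)$ is not constant.

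In words, there is no transverse direction in which all units receive identical noise.

**Theorem 2 (Lifetime).** *Let Assumptions 1 and 2 hold. Let $0\le c<1-a/2$ and put $p_c=2(1-c)/a>1$.*

1. *If $p_c\le\alpha<\infty$, then*
$$\frac{\log\mathcal T_c}{\log N}\longrightarrow\frac{a\alpha}2+c-1\quad\text{in probability}.$$
2. *If $0<\alpha<p_c$, there is a constant $C$ such that*
$$\mathbb P\big(C^{-1}\log N\le\mathcal T_c\le C\log N\big)\to1.$$
*The same holds when $\alpha=0$, provided $\Lambda$ is not linear on $[0,p_c]$.*

For the step size $\varepsilon=1/N$, the two theorems give:

| Index | Time of the first loss |
|---|---|
| $0<\alpha<2$ | of order $\log N$ |
| $2\le\alpha<\infty$ | $N^{\alpha/2-1+o(1)}$ |
| $\alpha=\infty$ | larger than every power of $N$ |

**Remark 2.** The exponent corresponds to each unit being lost at rate $\varepsilon^{\alpha/2+o(1)}$. The restriction $c<1-a/2$ says that the total weight $N^{c-1}$ of the lost units is below the noise level $\sqrt\varepsilon$.

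**Remark 3.** The linearized equation for $w_i$ contains an interaction term of the same order as $H(u_i)w_i$, yet this term does not enter the exponent. The reason is that it is positive semidefinite, and perturbs an operator that is self-adjoint by reversibility (Lemma 4).

Theorem 2 needs two further arguments. First, $H(u)$ commutes with the group action, so the usual irreducibility hypotheses for random matrix products cannot be assumed. We instead amplify displacements by following a path and then its time reversal (Lemma 5). Second, the common data noise moves all units at once, and the interaction could cancel the displacement of a given unit. We show that a positive fraction of units happens to move in step with that noise and gets well ahead of the rest (Lemma 8).

## 4 Computing the index

**Proposition 2.** *Let Assumption 1 hold.*

1. *If $H(u)\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$ and all $u$, then $\alpha=\infty$. If $H(u)$ has a negative eigenvalue at even one point, then $\alpha<\infty$.*
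2. *One has $\alpha>2$ if and only if*
$$\inf_Q\int_E\big(\beta|\nabla Q|^2+2\operatorname{tr}(HQ^2)\big)\,d\mu_*>0.$$
*The infimum is over symmetric-matrix-valued $Q\in H^1(\mu_*)$ with $\int\operatorname{tr}(Q^2)\,d\mu_*=1$.*

**Example (every index occurs).** Let $G=\{\pm1\}$ act by $x\mapsto\pm x$ and $(u,w)\mapsto(u,\pm w)$, and trivially on labels. Take the loss $\frac12(y'-y)^2$ and
$$\sigma(x,u,w)=\cos(u+wx),\qquad X\sim\mathcal N(0,1),\qquad Y=m-\tfrac k2(X^2-1),$$
where $k>0$ and $m=e^{-\beta/(2\tau)}$.

The law $\mathcal N(0,\beta/\tau)$ on $E$ gives the constant model $m=\mathbb EY$. It is therefore stationary for (3) and equals $\mu_*$. Direct computation gives
$$H(u)=\tau-k\cos u,\qquad\chi(\zeta,u)=-\tfrac k2X(X^2-1)\sin u.$$
Both assumptions hold.

By the Feynman–Kac formula, $\Lambda(p)=\lambda(pk)-p\tau$, where $\lambda(s)$ is the top eigenvalue of $\beta\partial_u^2-\tau u\partial_u+s\cos u$. This eigenvalue is simple and isolated, so $\lambda$ is analytic. It is also convex, with $\lambda(0)=0$ and $\lambda'(0)=m$. Confining $U$ near $0$ shows that $\lambda(s)/s\to1$ as $s\to\infty$. Thus $\lambda(s)/s$ increases strictly from $m$ to $1$, and:

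- $\alpha=\infty$ for $k\le\tau$;
- $\alpha$ decreases continuously from $\infty$ to $0$ as $k$ runs through $(\tau,\tau/m)$;
- $\alpha=0$ for $k\ge\tau/m$, and $\Lambda$ is linear on no interval.

Throughout the middle range, $\int H\,d\mu_*=\tau-km>0$, so the linearization (4) contracts almost surely. The network nevertheless loses units, and does so in logarithmic time once $\alpha<2/a$.

## 5 Conclusion

The preservation of equivariant architectures found in [1] extends, at finite width, to polynomially long training. One index determines the time at which units leave, including the threshold between logarithmic and polynomial lifetimes.

Our results require positive temperature and weight decay, and a constant step. The sharpness statement concerns the times $\mathcal T_c$. We do not claim that the Wasserstein horizon in Theorem 1(2) is optimal: beyond it, lost units can influence the others more than the gradient noise does, and the landscape far from $E$ becomes relevant. That regime and the case $\beta=0$ remain open.

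## References

[1] J. Maass, J. Fontbona. Symmetries in overparametrized neural networks: a mean-field view. NeurIPS 2024. arXiv:2405.19995.

[2] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.

[3] O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.

[4] O. Nordenfors, A. Flinth. Data augmentation and regularization for learning group equivariance. arXiv:2502.06547.

[5] L. Huang, A. Flinth, J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373.

[6] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

[7] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.

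[8] V. De Bortoli, A. Durmus, X. Fontaine, U. Şimşekli. Quantitative propagation of chaos for SGD in wide neural networks. arXiv:2007.06352.

[9] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

[10] T. Suzuki, D. Wu, A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. NeurIPS 2023.

[11] A. Guillin, B. Nectoux, P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842.

[12] M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[13] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 1973.

[14] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. SIAM J. Appl. Math. 44, 1984.

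[15] P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Related Fields 80, 1988.

[16] P. Ashwin, J. Buescu, I. Stewart. Bubbling of attractors and synchronisation of chaotic oscillators. Phys. Lett. A 193, 1994.

[17] S. Venkataramani, B. Hunt, E. Ott. Bubbling transition. Phys. Rev. E 54, 1996.

[18] M. Freidlin, L. Koralov. Perturbations of parabolic equations and diffusion processes with degeneration: boundary problems, metastability, and homogenization. Ann. Probab. 51, 2023.

[19] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML 2021.

[20] Z. Chen, G. Rotskoff, J. Bruna, E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS 2020.

[21] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[22] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS 2022.

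[23] K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. Ann. Inst. H. Poincaré Probab. Statist. 57, 2021.

[24] D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.

---

# Supplementary Material

## A Notation and basic estimates

### A.1 Conventions

Write $\langle u\rangle=(1+|u|^2)^{1/2}$, $d=\dim F$ and $H_\infty=\sup_u\|H(u)\|$. A superscript $\perp$ denotes the $F$-component, and $d_{BL}$ is the bounded-Lipschitz distance. After replacing $\Xi$ by a multiple of a power of itself, $h(\zeta,\mu,z)-\tau z$ is bounded by $\Xi(\zeta)$ and is $\Xi(\zeta)$-Lipschitz in $(\mu,z)$, with $d_{BL}$ on measures. The map $H$ is bounded and Lipschitz.

Fix $c\in[0,1-a/2)$ and write $\mathcal T=\mathcal T_c$. Before $\mathcal T$, the fraction of lost units is less than $N^{c-1}=o(\sqrt\varepsilon)$.

Fix also $b>0$. All network times below are at most $2N^b$, and $N$ is large. A statement holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(N^{-k})$ for every $k$, uniformly in the unit and the deterministic time concerned. Polynomially many such statements hold simultaneously w.o.p. Constants never depend on $N$.

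Let $\mathcal F_t$ be generated by the initialization, the samples used in steps completed by time $t$, and the Brownian paths up to $t$. Define
$$\mathcal M_i(t)=\varepsilon\sum_{k<\lfloor t/\varepsilon\rfloor}\big[h^\perp(\zeta_k,\nu_{k\varepsilon},\theta_i^k)-\bar h^\perp(\nu_{k\varepsilon},\theta_i^k)\big].$$
Burkholder's inequality gives, for $p\ge2$,
$$\mathbb E\Big[\sup_{r\le T}|\mathcal M_i(t+r)-\mathcal M_i(t)|^p\,\Big|\,\mathcal F_t\Big]\le C_p\big(\varepsilon(T+1)\big)^{p/2}.\tag{5}$$
The same bound holds for the martingale formed from the $E$-components.

### A.2 A priori bounds and approximation of the flow

**Lemma 1.** *All moments of $\theta_i(t)$ are bounded uniformly in $t$ and $N$. For fixed $q,T,\kappa>0$, w.o.p. the following hold for all $t$ and $i$:*
$$|w_i(t)|\le C,\qquad|u_i(t)|\le N^\kappa,\qquad\operatorname{av}_j\langle u_j(t)\rangle^q\le C_q;$$
*one step changes $w_i$ by at most $\varepsilon N^\kappa$; and, uniformly for $r\le T$,*
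$$u_i(t+r)=u_i(t)-\int_t^{t+r}P\bar h(\nu_s,\theta_i(s))\,ds+\sqrt{2\beta}\,(B_i(t+r)-B_i(t))+o(1).\tag{6}$$

*Proof.* Solve the linear part of (1). Then $\theta_i^k$ is the sum of $(1-\varepsilon\tau)^k\theta_i^0$, a centered Gaussian vector of bounded variance, and a remainder. The first two terms lie in $E$ and are i.i.d. over $i$. The norm of the remainder is at most
$$\varepsilon\sum_{l<k}(1-\varepsilon\tau)^{k-1-l}\,\Xi(\zeta_l).$$
This sum has bounded mean and centered $L^p$ norm $O_p(\sqrt\varepsilon)$. The moment bounds follow. Rosenthal's and Markov's inequalities, with arbitrarily large $p$, give the pathwise bounds and the bound on one step.

The error in (6) consists of a martingale increment, controlled by (5), and drift and Brownian increments over intervals of length at most $\varepsilon$. ∎

We use the following result of [21, 22]. Consider a smooth convex risk $R$, and let $\mathcal R$ be its regularization by weight decay and entropy. Suppose the Gibbs measures proportional to
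$$\exp\Big(-\beta^{-1}\Big(\tfrac{\partial R}{\partial\mu}(\mu,u)+\tfrac\tau2|u|^2\Big)\Big)$$
satisfy a log-Sobolev inequality uniformly in $\mu$. Then $\mathcal R-\mathcal R(\mu_*)$ decays at a fixed exponential rate along the MF flow, and dominates a constant multiple of $W_2^2(\cdot,\mu_*)$.

Here $R(\mu)=\mathbb E_\pi\ell(\Phi_\mu(X),Y)$, restricted to laws on $E$. Its first variation is uniformly bounded, so the Holley–Stroock lemma gives the hypothesis.

Let $(m_t)$ be the flow (3) started from any law $m_0$ on $E$ with finite second moment. Its drift is a bounded perturbation of $-\tau u$. Girsanov's theorem, applied from each initial point, and convexity of entropy give $\mathcal R(m_1)\le C\int\langle u\rangle^2dm_0$. Hence, for some $\lambda_0>0$,
$$W_2^2(m_t,\mu_*)\le Ce^{-\lambda_0t}\int\langle u\rangle^2\,dm_0\qquad(t\ge1).\tag{7}$$

**Lemma 2.** *For each $\eta>0$, w.o.p. $d_{BL}(\nu_t,\mu_t)\le\eta$ for all $t<\mathcal T$. Consequently there is $t_0=t_0(\eta)$ such that w.o.p.*
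$$d_{BL}(\nu_t,\mu_*)\le\eta\qquad(t_0\le t<\mathcal T).\tag{8}$$

*Proof.* We use the usual restart argument. Since $\mu_t$ is uniformly continuous in $t$, it suffices to treat each grid time $t'\in\varepsilon\mathbb N$. Fix a large $T$ and put $t=(t'-T)_+$. Let $(m_r)$ be the flow started from $P\#\nu_t$ if $t>0$, and from $\mu_0$ if $t=0$. Let $\bar U_i$ start at $u_i(t)$, have drift $-\bar h(m_r,\cdot)$, and be driven by the increments of $\sqrt{2\beta}B_i$ after $t$.

Given $\mathcal F_t$ (unconditionally if $t=0$), the $\bar U_i(r)$ are independent with average law $m_r$. By Lemma 1 we may assume that these laws have bounded second moments. Put
$$e(r)=d_{BL}(\operatorname{av}_i\delta_{\bar U_i(r)},m_r).$$
Restrict test functions to a large ball, take a finite net of them, and apply Hoeffding's inequality. This shows that $e(r)$ exceeds any fixed positive constant only with exponentially small probability. Since $e\le2$, the same holds for $\int_0^Te(r)\,dr$.

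Before $\mathcal T$ we have $\operatorname{av}_i|w_i|\le\delta+CN^{c-1}=o(1)$. So (6) and Gronwall's lemma give
$$\operatorname{av}_i|u_i(t')-\bar U_i(t'-t)|\le C_T\int_0^Te(r)\,dr+o(1).$$
Thus $d_{BL}(\nu_{t'},m_{t'-t})\le\eta/2$ w.o.p. on $\{t'<\mathcal T\}$. This settles the case $t=0$. If $t>0$ and $T$ is large, (7) puts both $m_T$ and $\mu_{t'}$ within $\eta/8$ of $\mu_*$. Finally, (8) follows from the first assertion and (7). ∎

## B The transverse linearization

This section concerns only (4). The generator $\mathcal L=\beta\Delta-\nabla V\cdot\nabla$ of $U$ is self-adjoint in $L^2(\mu_*)$. Since $\nabla V(u)-\tau u$ is bounded,
$$\langle U_t\rangle\le e^{-\tau t}|U_0|+\xi_t,\tag{9}$$
where the moments of $\xi_t$ are bounded uniformly in $t$ and $U_0$. In particular, $\mathbb E_u\langle U_t\rangle^q\le C_q\langle u\rangle^q$. We also have $\|\Psi_t^{\pm1}\|\le e^{H_\infty t}$.

### B.1 Weighted moments

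**Lemma 3.** *For $p\ge1$ and $\gamma>\Lambda(p)$ there are $q,C>0$ such that, for all $u$ and $t$,*
$$\mathbb E_u\big[\langle U_t\rangle^q\|\Psi_t\|^p\big]\le Ce^{\gamma t}\langle u\rangle^q.$$

*Proof.* Put $\lambda=pH_\infty+|\gamma|$ and take $k>\lambda/\tau$. Then $\mathcal L\langle u\rangle^k\le-\lambda\langle u\rangle^k$ outside some closed ball. The hitting time $t_*$ of this ball therefore satisfies $\mathbb E_ue^{\lambda t_*}\le\langle u\rangle^k$.

For $v,v'$ in the ball, the parabolic Harnack inequality gives $\mathbb P_v(U_1\in\cdot)\le C\,\mathbb P_{v'}(U_2\in\cdot)$. Integrating in $v'$ against $\mu_*$ yields $\mathbb P_v(U_1\in\cdot)\le C\mu_*$. Hence $\mathbb E_v\|\Psi_t\|^p\le Ce^{\gamma t}$. The strong Markov property at $t_*\wedge t$ now gives
$$\mathbb E_u\|\Psi_t\|^p\le Ce^{\gamma t}\langle u\rangle^k.\tag{10}$$

By (9), the quantity in the lemma is at most
$$C_q\,e^{(pH_\infty-q\tau)t}|u|^q+C_q\,\mathbb E_u\big[\xi_t^q\|\Psi_t\|^p\big].$$
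Choose $p'>p$ with $\Lambda(p')<\gamma p'/p$. Apply Hölder's inequality to the second term, and then (10) for the pair $(p',\gamma p'/p)$. Both terms have the required form once $q$ is large. ∎

### B.2 The interaction

Let $\mathcal H=L^2(\pi;\mathcal Y)$. By convexity of $\ell$ we can define $J(u):F\to\mathcal H$ by
$$J(u)w=\big(\nabla_1^2\ell(\Phi_{\mu_*}(X),Y)\big)^{1/2}D_z\sigma(X,u)\,w.$$
The map $J$ is bounded and Lipschitz. Set $\mathsf K(t)=\mathbb E_{\mu_*}[J(U_t)\Psi_tJ(U_0)^*]$, and let $*$ between functions denote convolution on $[0,\infty)$.

**Lemma 4.** *Let $\gamma>\Lambda(1)$. If locally bounded $\mathcal H$-valued functions satisfy $f+\mathsf K*f=f_1$, then*
$$|f(t)|\le|f_1(t)|+C\int_0^te^{\gamma(t-s)}|f_1(s)|\,ds.$$

*Proof.* The operator $\mathcal A=\mathcal L-H$ is self-adjoint on $L^2(\mu_*;F)$. The Feynman–Kac formula reads $e^{t\mathcal A}\psi(u)=\mathbb E_u[\Psi_t^\top\psi(U_t)]$. For bounded $\psi$ it gives
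$$\langle\psi,e^{t\mathcal A}\psi\rangle\le\|\psi\|_\infty^2\,\mathbb E_{\mu_*}\|\Psi_t\|.$$
So the spectral measure of $\psi$ is supported in $(-\infty,\Lambda(1)]$. Bounded functions are dense, and hence $\mathcal A\le\Lambda(1)$.

Let $\mathcal J\psi=\int J\psi\,d\mu_*$, so that $\mathsf K(t)=\mathcal Je^{t\mathcal A}\mathcal J^*$. Define
$$\mathsf R(t)=\mathcal Je^{t(\mathcal A-\mathcal J^*\mathcal J)}\mathcal J^*.$$
Since $\mathcal A-\mathcal J^*\mathcal J\le\mathcal A$, we have $\|\mathsf R(t)\|\le Ce^{\gamma t}$. Duhamel's formula gives $\mathsf R+\mathsf R*\mathsf K=\mathsf K$. Therefore $\mathsf R*f_1=\mathsf K*f$, and $f=f_1-\mathsf R*f_1$. ∎

### B.3 Amplification by time reversal

**Lemma 5.** *Let $p\ge1$ and $0<\gamma<\Lambda(p)$. There is an open ball $\mathcal B\subset E$, with closed $1$-neighbourhood $\mathcal B^+$, for which the following holds. For arbitrarily large $T$ there are an orthogonal splitting $F=F_+\oplus F_-$ with $F_+\ne\{0\}$, and numbers $\Gamma>1$ and $\varpi\in(0,\frac12]$, such that*
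$$\varpi\,\Gamma^p\ge e^{\gamma T}.$$
*Moreover, with $\varphi(w)=|w_+|-|w_-|$, for every $u\in\mathcal B^+$,*
$$\mathbb P_u\Big(U_T\in\mathcal B,\ \ \varphi(\Psi_Tw)\ge2\Gamma\varphi(w)+|w|\ \text{ for all }w\in F\Big)\ge2\varpi.\tag{11}$$

*Proof.* **Step 1: localizing the endpoints.** Take $\gamma<\gamma'<\gamma''<\Lambda(p)$. By (9), choose $\mathcal B$ so that $\mathbb P_u(U_s\in\mathcal B)\ge\frac12$ whenever $|u|\le e^{\tau s}$.

For arbitrarily large $t$ we have $\mathbb E_{\mu_*}\|\Psi_t\|^p\ge e^{\gamma''t}$. Paths with $|U_0|\vee|U_t|>t$ contribute $o(1)$, because $\mu_*$ has Gaussian tails. Extend each remaining stationary path by time $\tau^{-1}\log t$ at both ends. By the Markov property and reversibility, both new endpoints lie in $\mathcal B$ with conditional probability at least $\frac14$. The extension changes $\|\Psi\|$ by at most a power of $t$. Renaming the length, we get arbitrarily large $t$ with
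$$\mathbb E_{\mu_*}\big[\|\Psi_t\|^p;\ U_0,U_t\in\mathcal B\big]\ge e^{\gamma't}.$$

**Step 2: localizing the matrix.** Fix $\vartheta>0$ with $(1+\vartheta)^4-1\le1/(16d)$. The matrices with norm in $[e^{-H_\infty t},e^{H_\infty t}]$ are covered by $Ct$ balls of the form $\{\|\Psi-\Theta\|\le\vartheta\|\Theta\|\}$. So for some $\Theta$, the event
$$\mathcal O=\{U_0,U_t\in\mathcal B,\ \|\Psi_t-\Theta\|\le\vartheta\|\Theta\|\}$$
satisfies
$$\mathbb P_{\mu_*}(\mathcal O)\,\|\Theta\|^p\ge e^{\gamma't}/(Ct).\tag{12}$$
Since $H$ is symmetric, reversing a path transposes $\Psi_t$. The event $\mathcal O'$ defined with $\Theta^\top$ in place of $\Theta$ thus has the same probability.

**Step 3: concatenation.** Fix $s>0$ with $e^{H_\infty s}-1\le\vartheta$. The transition density is positive and continuous, so $\mathbb P_u(U_s\in\cdot)\ge C^{-1}\mu_*(\cdot\cap\mathcal B)$ for $u\in\mathcal B^+$.

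Run for time $s$, follow a path in $\mathcal O$, run for time $s$, and follow a path in $\mathcal O'$. This takes time $T=2(t+s)$ and has probability at least $2\varpi:=C^{-2}\mathbb P_{\mu_*}(\mathcal O)^2$. On this event $U_T\in\mathcal B$, and $\Psi_T/\|\Theta\|^2$ is within $1/(16d)$ of $\Omega=\Theta^\top\Theta/\|\Theta\|^2$.

The matrix $\Omega$ is positive semidefinite with top eigenvalue $1$. Divide $(\frac12,1)$ into $d$ equal open intervals. One of them contains no eigenvalue; call its midpoint $l$. Let $F_+$ and $F_-$ be the spectral subspaces above and below $l$. Then
$$\varphi(\Omega w)\ge l\varphi(w)+\frac{|w|}{4d}.$$
Since $\varphi$ is $2$-Lipschitz,
$$\varphi(\Psi_Tw)\ge\|\Theta\|^2\Big(l\varphi(w)+\frac{|w|}{8d}\Big).$$
Put $\Gamma=l\|\Theta\|^2/2$. For large $t$, (12) gives $\|\Theta\|^2\ge8d$ and $\varpi\Gamma^p\ge e^{2\gamma't}/(Ct^2)\ge e^{\gamma T}$. ∎

## C The network on one time block

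Let $\bar w_i(t)=w_i(t)$ if unit $i$ is active at $t$, and $\bar w_i(t)=0$ otherwise. Define the weighted mean displacement
$$A_q(t)=\operatorname{av}_i\langle u_i(t)\rangle^q|\bar w_i(t)|.$$

Fix $\eta\in(0,1)$. A *block* is a deterministic interval $[t,t+T]$ with $t\ge t_0(\eta)$. In this section, constants $C$ depend on neither $T$ nor $\eta$, and constants $C_T$ do not depend on $\eta$.

On a block, let $U_i(r)$ solve (4) from $u_i(t)$, driven by the increments of $B_i$ after $t$. Let $\Psi_i(r,r')$ be the associated transverse propagator from $r'$ to $r$, and write $\Psi_i(r)=\Psi_i(r,0)$. The pairs $(U_i,\Psi_i)$ are independent given $\mathcal F_t$. Consider the linear system
$$\frac{d\hat w_i}{dr}=-H(U_i)\hat w_i-J(U_i)^*f,\qquad f=\operatorname{av}_jJ(U_j)\hat w_j,\qquad\hat w_i(0)=\bar w_i(t).$$
Variation of constants and Gronwall's lemma give
$$\hat w_i(r)=\Psi_i(r)\bar w_i(t)-\int_0^r\Psi_i(r,r')J(U_i(r'))^*f(r')\,dr',\qquad\sup_{r\le T}|f(r)|\le C_TA_0(t).\tag{13}$$
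We measure the data noise on the block by
$$\mathcal N_i=1+\varepsilon^{-1/2}\sup_{r\le T}|\mathcal M_i(t+r)-\mathcal M_i(t)|,\qquad\mathcal N=(\operatorname{av}_i\mathcal N_i^2)^{1/2}.$$
By (5), all conditional moments of $\mathcal N_i$ and $\mathcal N$ are bounded.

### C.1 Linearization

**Lemma 6.** *W.o.p., for all $r\le T$ with $t+r<\mathcal T$ and all $i$ active at $t+r$,*
$$|u_i(t+r)-U_i(r)|\le C_T\eta,\tag{14}$$
$$|w_i(t+r)-\hat w_i(r)|\le C_T\eta\big(|w_i(t)|+A_0(t)\big)+C_T\sqrt\varepsilon\,(\mathcal N_i+\mathcal N),\tag{15}$$
$$|w_i(t+r)-\Psi_i(r)w_i(t)|\le C_T\eta|w_i(t)|+C_T\big(A_0(t)+\sqrt\varepsilon\,\mathcal N_i+\sqrt\varepsilon\,\mathcal N\big).\tag{16}$$

*Proof.* For an active unit, (8) gives $P\bar h(\nu,\theta_i)=\nabla V(u_i)+O(\eta+\delta)$. So (14) follows from (6) and Gronwall's lemma.

For the transverse drift, first replace each $w_j$ in $\nu$ by $\bar w_j$. This costs $O(N^{c-1})$. Next expand in $(\bar w_j)_j$ around zero. The constant term vanishes by (2), and the remainder is $O(|w_i|^2+\operatorname{av}_j|\bar w_j|^2)$. Finally, use (8) to replace $P\#\nu$ by $\mu_*$ in the linear coefficients. Since $\delta\le\eta$, we obtain
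$$\bar h^\perp(\nu,\theta_i)=H(u_i)w_i+J(u_i)^*\operatorname{av}_jJ(u_j)\bar w_j+O\big(\eta|w_i|+\eta A_0+\sqrt\varepsilon\big).\tag{17}$$

Let $\Delta_i(r)$ be the left side of (15) for active units, and zero for lost ones. By (14) we may replace $u_j$ by $U_j$ in (17) for active $j$, at cost $C_T\eta(|w_i|+A_0)$. By (13),
$$|\hat w_j|\le C_T(|\bar w_j(t)|+A_0(t))\le C_T.$$
Lost units therefore contribute at most $C_TN^{c-1}$ to $f$. Rounding the endpoints of the block to the grid costs $O(\varepsilon)$. Altogether,
$$\Delta_i(r)\le C_T\int_0^r(\Delta_i+\operatorname{av}_j\Delta_j)\,dr'+C_T\eta\big(|\bar w_i(t)|+A_0(t)\big)+C_T\sqrt\varepsilon\,\mathcal N_i.$$
Apply Gronwall's lemma first to the average and then to each $i$. This proves (15), and (16) follows from (13). ∎

### C.2 The mean displacement

**Lemma 7.** *Let $\gamma_1>\Lambda(1)$. There is $q$ such that, for all large $T$ and all $\eta$ small enough in terms of $T$, w.o.p. on $\{t+T<\mathcal T\}$,*
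$$A_q(t+T)\le e^{\gamma_1T}A_q(t)+C_T\sqrt\varepsilon\,\mathcal N.$$

*Proof.* Fix $\gamma_0\in(\Lambda(1),\gamma_1)$, and take $q$ from Lemma 3 for the pair $(1,\gamma_0)$. Write $A=A_q(t)$. Condition on $\mathcal F_t$, assuming the bounds of Lemma 1 and (8) at time $t$.

**Step 1: concentration.** Independent variables $X_i\in[0,y]$ satisfy the Chernoff bound
$$\mathbb P\Big(\sum X_i\ge2\sum\mathbb EX_i+x\Big)\le e^{-x/y}.$$
For each $\kappa>0$, w.o.p. $\sup_r\langle U_i(r)\rangle^q\le N^\kappa$. We may thus truncate the summands below at $y=C_TN^{\kappa-1}$. Because $a<2$, this is smaller than $\sqrt\varepsilon$ by a power of $N$ when $\kappa$ is small. Lemma 3 and the Markov property bound the means. So w.o.p., for $r\in\{0,1,\dots,\lfloor T\rfloor,T\}$,
$$\operatorname{av}_i\langle U_i(r)\rangle^q|\Psi_i(r)\bar w_i(t)|\le Ce^{\gamma_0r}A+C\sqrt\varepsilon,\tag{18}$$
$$\operatorname{av}_i\langle U_i(T)\rangle^q\|\Psi_i(T,r)\|\le Ce^{\gamma_0(T-r)}.\tag{19}$$
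Propagators over at most unit time have norm at most $e^{H_\infty}$. Hence (19), and (18) without its weight, extend to all $r\le T$.

**Step 2: the Volterra equation.** By (13),
$$f(r)+\int_0^r\mathsf K_N(r,r')f(r')\,dr'=\operatorname{av}_iJ(U_i(r))\Psi_i(r)\bar w_i(t),$$
where
$$\mathsf K_N(r,r')=\operatorname{av}_iJ(U_i(r))\Psi_i(r,r')J(U_i(r'))^*.$$
The conditional mean of each summand is a bounded Lipschitz function of $u_i(t)$, with constants $C_T$. By (8) and stationarity of $\mu_*$, the conditional mean of $\mathsf K_N(r,r')$ is within $C_T\eta$ of $\mathsf K(r-r')$.

The summands are independent and have rank at most $d$, so they are bounded in Hilbert–Schmidt norm. Apply Hoeffding's inequality in that Hilbert space on a time grid of mesh $\varepsilon$. Between grid points, all $U_i$ vary by $o(1)$ w.o.p. It follows that w.o.p.
$$\sup_{r'\le r\le T}\|\mathsf K_N(r,r')-\mathsf K(r-r')\|\le C_T\eta.$$
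Together with (13) and (18), this gives $|(f+\mathsf K*f)(r)|\le Ce^{\gamma_0r}A+C_T(\eta A+\sqrt\varepsilon)$. By Lemma 4,
$$|f(r)|\le C(1+r)e^{\gamma_0r}A+C_T(\eta A+\sqrt\varepsilon).$$

**Step 3: return to the network.** Insert the last bound in (13), and use (18) and (19):
$$\operatorname{av}_i\langle U_i(T)\rangle^q|\hat w_i(T)|\le C(1+T)^2e^{\gamma_0T}A+C_T(\eta A+\sqrt\varepsilon).$$
For small $\eta$, (14) gives $\langle u_i(t+T)\rangle\le2\langle U_i(T)\rangle$ for active units.

It remains to average the error (15) with the weights $\langle u_i(t+T)\rangle^q$. For the term in $|w_i(t)|$, use $|w_i(t)|\le e^{H_\infty T}|\Psi_i(T)w_i(t)|$ and (18). For the other terms, use Cauchy–Schwarz and Lemma 1. We obtain
$$A_q(t+T)\le\big(C(1+T)^2e^{\gamma_0T}+C_T\eta\big)A+C_T\sqrt\varepsilon\,\mathcal N.$$
Choose $T$ large, and then $\eta$ small. ∎

## D Proofs of the main results

### D.1 Proof of Proposition 1

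By (2) and Lipschitz continuity, $|\bar h^\perp(\nu,\theta_i)|\le C(|w_i|+\operatorname{av}_j|w_j|)$ at every configuration. Also $w_i(0)=0$. Gronwall's lemma, applied to the average and then to each unit, gives
$$\sup_{s\le t}|w_i(s)|\le Ce^{Ct}\Big(\sup_{s\le t}|\mathcal M_i(s)|+\operatorname{av}_j\sup_{s\le t}|\mathcal M_j(s)|\Big).$$
Now use (5). ∎

Taking $p$ large and a union bound over units shows that, for some $C$,
$$\mathcal T_c\ge\mathcal T_0\ge C^{-1}\log N\quad\text{w.o.p.}\tag{20}$$

### D.2 Proof of Theorem 1

Choose $p\in(1,\alpha)$ with $b<ap/2+c-1$. Fix $\gamma\in(\Lambda(p),0)$ and $\gamma_1\in(\Lambda(1),0)$. Let $q'$ be given by Lemma 3 for $(p,\gamma)$, and let $q$ be given by Lemma 7. Take $T$ large, then $\eta$ small, and put $t_m=t_0+mT$. Let $\kappa>0$ be small.

W.o.p. the noise variables of all blocks are at most $N^{\kappa/2}$. By Proposition 1 and Lemma 1, also $A_q(t_0)\le N^{\kappa/2}\sqrt\varepsilon$ w.o.p. Iterating Lemma 7 gives, w.o.p.,
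$$A_q(t_m)\le N^\kappa\sqrt\varepsilon\qquad\text{whenever }t_m<\mathcal T.\tag{21}$$

Fix a unit $i$ and set
$$Z_m=\langle u_i(t_m)\rangle^{q'/p}\,|\bar w_i(t_m)|\,\mathbf 1_{\{t_m<\mathcal T\}}.$$
By (14), (16) and (21), w.o.p.
$$Z_{m+1}\le C\langle U_i(T)\rangle^{q'/p}\Big[(\|\Psi_i(T)\|+C_T\eta)\,|\bar w_i(t_m)|\,\mathbf 1_{\{t_m<\mathcal T\}}+C_TN^\kappa\sqrt\varepsilon\Big].$$
The exceptional event is negligible in $L^p$, because $Z_{m+1}$ has bounded moments. Conditioning on $\mathcal F_{t_m}$ and using Lemma 3, we get
$$\|Z_{m+1}\|_p\le\big(Ce^{\gamma T/p}+C_T\eta\big)\|Z_m\|_p+C_TN^\kappa\sqrt\varepsilon.$$
Our choice of $T$ and $\eta$ makes the coefficient at most $\frac12$. Proposition 1 bounds $Z_0$. Hence $\|Z_m\|_p\le CN^\kappa\sqrt\varepsilon$ for all $m$.

Suppose unit $i$ becomes lost during $(t_m,t_{m+1}]$, no later than $\mathcal T$. By the one-step bound in Lemma 1, w.o.p. $|w_i|\ge\delta/2$ just before the loss. Then (16) and (21) force $Z_m\ge\delta/C_T$. By Markov's inequality, this has probability at most $N^{-ap/2+p\kappa+o(1)}$.

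Sum over units and blocks, and use (20) for the interval $[0,t_0]$. The expected number of units lost by time $\mathcal T\wedge N^b$ is at most $N^{1+b-ap/2+p\kappa+o(1)}$. Therefore
$$\mathbb P(\mathcal T\le N^b)\le N^{1+b-c-ap/2+p\kappa+o(1)},$$
which tends to zero for small $\kappa$. This proves part 1.

For part 2, choose $c\in[0,1-a/2)$ with $b<a\alpha/2+c-1$. Then $\mathcal T>N^b$ with probability tending to one. Lemma 2 gives uniform convergence in $d_{BL}$. Uniformly bounded fourth moments of $\nu_t$ and $\mu_t$ upgrade it to $W_2$.

Finally, $\operatorname{av}_i|w_i|\le A_0+CN^{c-1}$ before $\mathcal T$. Since $\kappa$ is arbitrary, the last assertion follows from (21) and (16), together with Proposition 1 on $[0,t_0]$. ∎

### D.3 Proof of Theorem 2

The lower bounds are Theorem 1 and (20). We prove the upper bounds.

#### Choice of parameters

In case 1, let $b>a\alpha/2+c-1$. Choose $p>\alpha$ with $b>ap/2+c-1$. Since $\alpha>1$, we have $\Lambda(1)<0<\Lambda(p)$.

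In case 2, take $b=1$. The function $\Lambda$ is not linear on $[0,p_c]$; when $\alpha>0$ this is because it changes sign there. Convexity then gives $\Lambda(p_c)/p_c>\Lambda(1)$. Also $\Lambda(p_c)>0$: this is clear if $\alpha>0$, and follows from $\Lambda(1)\ge0$ if $\alpha=0$. Choose $p\in(1,p_c)$ so that both inequalities hold at $p$.

In either case we can fix $\gamma$ and $\gamma_1$ with
$$0<\gamma<\Lambda(p),\qquad\Lambda(1)<\gamma_1<\gamma/p,$$
and with $\gamma_1<0$ in case 1. Take $q$ from Lemma 7. Take $\mathcal B,T,\Gamma,\varpi,\varphi$ from Lemma 5, with $T$ so large that Lemma 7 applies and $\Gamma\ge e^{\gamma_1T}+1$. This is possible because $\Gamma\ge e^{\gamma T/p}$. Lemma 8 below supplies a length $s\le1$. After that we fix a sufficiently small $\eta$, and hence $t_0$.

We will use a deterministic sequence of consecutive blocks, of lengths $T$ or $s$, starting at $t_0$. Let $S$ be the earliest of:

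- the time $\mathcal T$;
- the first time at which (8), or the bound of Lemma 1 on $\operatorname{av}_i\langle u_i\rangle^{2q+2}$, fails;
- the end of the first block on which the conclusion of Lemma 6, or of Lemma 7 for blocks of length $T$, fails.

This is a stopping time, and $S\wedge N^b=\mathcal T\wedge N^b$ w.o.p. So it suffices to bound $S$. The listed estimates hold surely on every block that ends before $S$.

#### Separating some units from the rest

**Lemma 8.** *There is $s\in(0,1]$ such that the following holds for all sufficiently small $\eta$. Given $K_0,K_2,\iota>0$, there is $c_1>0$ with this property, for large $N$. On the event $\{t<S,\ A_q(t)\le K_0\sqrt\varepsilon\}$, with conditional probability at least $1-\iota$ given $\mathcal F_t$, either $S\le t+s$, or at least $c_1N$ units active at $t$ are, at time $t+s$, lost or such that*
$$u_i\in\mathcal B^+,\qquad\varphi(w_i)\ge K_2\sqrt\varepsilon.$$

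*Proof.* Split $[0,s]$ into $n$ equal intervals and put $x=\sqrt{\varepsilon sn}$. Constants $C$ in this proof do not depend on $s,\eta,n,K_0,K_2$. The integer $n$ is chosen last and does not depend on $N$.

**Step 1: a path that accumulates the data noise.** By Assumption 2, the covariance matrices of $\chi(\zeta,v)-\chi(\zeta,0)$, for $v\in E$, have no common nonzero null vector. So there are finitely many points $v_l$ whose covariances $\Sigma_l$ have an invertible sum. Fix a unit vector $e\in F_+$ and put
$$e'=\Big(\sum_l\Sigma_l\Big)^{-1}e,\qquad\varsigma_l=(e'\cdot\Sigma_le')^{1/2}.$$
Discard the indices with $\varsigma_l=0$. We still have $\sum_l\Sigma_le'=e$.

Assign to interval $j$ a type $l(j)$, so that the proportion of type $l$ is $\varsigma_l/\sum_{l'}\varsigma_{l'}+O(1/n)$. For $\omega\in\{0,1\}^n$, let $v^\omega(r)=\omega_jv_{l(j)}$ on interval $j$. Define
$$\mathcal M^\omega(r)=\varepsilon\sum_{k:\ t<(k+1)\varepsilon\le t+r}\chi\big(\zeta_k,\,v^\omega((k+1)\varepsilon-t)\big).$$
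Let $G_j$ be the sum of $\varepsilon[\chi(\zeta_k,v_{l(j)})-\chi(\zeta_k,0)]$ over the steps completed in interval $j$. Select the pattern
$$\omega_j^*=\mathbf 1_{\{e'\cdot G_j>0\}}.$$

The increments of $\mathcal M^{\omega^*}$ on different intervals are independent. By Doob's inequality, their running maxima have $L^2$ norm at most $Cx/n$. A Gaussian vector $G\sim\mathcal N(0,\Sigma_l)$ satisfies
$$\mathbb E\big[G\,\mathbf 1_{\{e'\cdot G>0\}}\big]=\frac{\Sigma_le'}{\sqrt{2\pi}\,\varsigma_l}.$$
The central limit theorem and uniform integrability therefore give
$$\mathbb E\,\mathcal M^{\omega^*}(s)=x\big(c_0e+O(1/n)+o(1)\big),\qquad c_0=\Big(\sqrt{2\pi}\sum_l\varsigma_l\Big)^{-1}.$$
By Chebyshev's inequality, for large $n$, with probability at least $1-C/n$,
$$|\mathcal M^{\omega^*}(s)-c_0xe|\le\frac{c_0x}{20},\qquad\sup_{r\le s}|\mathcal M^{\omega^*}(r)|\le Cx.\tag{22}$$

**Step 2: every pattern is followed by many units.** By Markov's inequality, at least $N/2$ units are active at $t$ and satisfy $|u_i(t)|\le C$ and $|w_i(t)|\le4K_0\sqrt\varepsilon$. Let $I_\omega$ consist of those among them for which
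$$U_i(s)\in\mathcal B,\qquad\int_0^s1\wedge|U_i(r)-v^\omega(r)|^2\,dr<\eta^2s.$$
These conditions define an open set of paths that contains a path from every starting point. By the support theorem its probability is positive. This probability is lower semicontinuous in the starting point, so it is bounded below on compact sets. By independence there is $c_1>0$ such that, with probability $1-o(1)$, $|I_\omega|\ge2c_1N$ for every $\omega$.

**Step 3: most of these units receive the prescribed noise.** Condition also on all Brownian paths. This fixes the sets $I_\omega$ and leaves the future samples i.i.d. For a fixed $\omega$ and $i\in I_\omega$, the process
$$D(r)=\mathcal M_i(t+r)-\mathcal M_i(t)-\mathcal M^\omega(r)$$
is a martingale. Each of its steps has conditional variance at most
$$C\varepsilon^2\big(d_{BL}(\nu,\mu_*)^2+1\wedge|\theta_i-v^\omega|^2\big).$$
If $t+s<S$ and $i$ is active at $t+s$, then (8), (14) and the definition of $I_\omega$ bound the total conditional variance by $C\eta^2\varepsilon s$. Call $(i,\omega)$ *bad* if these two conditions hold and $\sup|D|>c_0x/20$.

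Freedman's inequality [24], applied after truncating the increments from above, gives for a real martingale with predictable variation $\langle D\rangle$
$$\mathbb P\big(\max D\ge z,\ \langle D\rangle\le v\big)\le\exp\Big(-\frac{z^2}{2v+2zy/3}\Big)+\mathbb P(\text{some increment exceeds }y).$$
Apply it to each coordinate, with both signs, and with $y=\varepsilon^{3/4}$. The last term is $o(1)$ because $\Xi$ has all moments. So $(i,\omega)$ is bad with probability at most
$$2d\,e^{-n/(C\eta^2)}+o(1)\le2d\cdot4^{-n}+o(1),$$
once $\eta$ is small, independently of $n$.

Now use Markov's inequality and a union bound over the $2^n$ patterns. With probability at least $1-4d\cdot2^{-n}-o(1)$, at most half of each $I_\omega$ is bad. In particular this holds for the data-dependent pattern $\omega^*$.

**Step 4: conclusion.** Suppose $t+s<S$. Let $i\in I_{\omega^*}$ be active at $t+s$ and not bad. Averaging (16) gives $A_0\le C(K_0+\mathcal N)\sqrt\varepsilon$ throughout the block. By (17), (22) and Gronwall's lemma, $|w_i|\le Cx+C(K_0+\mathcal N)\sqrt\varepsilon$ on the block. Integrating (17) once more,
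$$|w_i(t+s)+c_0xe|\le\frac{c_0x}{10}+Csx+C(K_0+\mathcal N)\sqrt\varepsilon.$$
Fix $s$ so that $Cs\le c_0/20$. For large $n$, the last term is at most $c_0x/10$ with probability at least $1-\iota/2$. In that case $\varphi(w_i(t+s))\ge c_0x/2$, which exceeds $K_2\sqrt\varepsilon$ for large $n$. Also $u_i(t+s)\in\mathcal B^+$ by (14). Finally, take $n$ so large that the other failure probabilities sum to less than $\iota/2$. ∎

#### One trial

Fix $\iota\in(0,\frac18]$ and $K_0$. A *trial* starting at $t$ consists of one block of length $s$, followed by
$$\bar m=\Big\lceil\frac{\log\varepsilon^{-1/2}}{\log\Gamma}\Big\rceil$$
blocks of length $T$. Put $t_m'=t+s+mT$. We work conditionally on $\mathcal F_t$, on the event $\{t<S,\ A_q(t)\le K_0\sqrt\varepsilon\}$.

By (9), (14) and (16),
$$\mathbb E\big[A_q(t_0')\,\mathbf 1_{\{t_0'<S\}}\,\big|\,\mathcal F_t\big]\le C(K_0+1)\sqrt\varepsilon.\tag{23}$$
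Let $C_*\ge1$ dominate the constants $C_T$ of Lemmas 6 and 7. We may assume $2C_*\eta\le1$. Take $K_1\ge1$ large and put $K_2=6C_*K_1$.

Let $I_m$ be the set of units active at $t$ that, at time $t_m'$, are lost or satisfy
$$u_i\in\mathcal B^+,\qquad\varphi(w_i)\ge K_2\Gamma^m\sqrt\varepsilon.$$
Define the events
$$\mathcal G_m(k)=\{S\le t_m'\}\cup\big\{A_q(t_m')\le K_1\Gamma^m\sqrt\varepsilon,\ |I_m|\ge k\big\}.$$
By (23) and Lemma 8, $\mathcal G_0(c_1N)$ has probability at least $1-2\iota$ when $K_1$ is large.

Suppose $\mathcal G_m(k)$ holds and $t_m'<S$. Say that $i\in I_m$ *passes* the next block if it is already lost, or if $(U_i,\Psi_i)$ realizes the event in (11). Given $\mathcal F_{t'_m}$, units pass independently, each with probability at least $2\varpi$.

Assume that $t'_{m+1}<S$ and $C_*\mathcal N\le K_1\Gamma^m$. Then Lemma 7 gives
$$A_q(t_{m+1}')\le(e^{\gamma_1T}+1)K_1\Gamma^m\sqrt\varepsilon\le K_1\Gamma^{m+1}\sqrt\varepsilon.$$
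Let $i$ pass and satisfy $C_*\mathcal N_i\le K_1\Gamma^m$. If it is active at $t'_{m+1}$, then $u_i(t'_{m+1})\in\mathcal B^+$ by (14). Moreover, (11) and (16) give
$$\varphi(w_i(t_{m+1}'))\ge2K_2\Gamma^{m+1}\sqrt\varepsilon+(1-2C_*\eta)|w_i(t_m')|-6C_*K_1\Gamma^m\sqrt\varepsilon\ge K_2\Gamma^{m+1}\sqrt\varepsilon.$$
So $i\in I_{m+1}$, whether or not it remains active.

Each of the noise conditions fails with conditional probability at most $CK_1^{-2}\Gamma^{-2m}$. By Chebyshev's inequality, at least $\frac32\varpi|I_m|$ units pass, except with probability $C/k$. By Markov's inequality, at most $\frac12\varpi|I_m|$ units of $I_m$ violate their noise condition, except with probability $CK_1^{-2}\Gamma^{-2m}$. Hence
$$\mathbb P\big(\mathcal G_{m+1}(\varpi k)\,\big|\,\mathcal F_{t_m'}\big)\ge1-\frac Ck-CK_1^{-2}\Gamma^{-2m}\quad\text{on }\mathcal G_m(k).\tag{24}$$
Here $C$ does not depend on $K_1$. Choose $K_1$ so large that $CK_1^{-2}\sum_m\Gamma^{-2m}\le\iota\wedge\varpi$. Following a single unit then also gives
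$$\mathbb P\big(\mathcal G_{m+1}(1)\,\big|\,\mathcal F_{t_m'}\big)\ge\varpi\quad\text{on }\mathcal G_m(1).\tag{25}$$

Every unit in $I_{\bar m}$ is lost, because $K_2\Gamma^{\bar m}\sqrt\varepsilon\ge1>\delta$ and $\varphi(w)\le|w|$. Put $k_m=c_1N\varpi^m$. Since $\varpi\ge\Gamma^{-p}$,
$$k_{\bar m}\ge c_1\Gamma^{-p}N\varepsilon^{p/2}=N^{1-ap/2+o(1)}.\tag{26}$$

Let $k_*\ge1$ be a constant with $C/k_*\le\iota$. Iterate (24) up to the last index $m_*\le\bar m$ for which $k_{m_*}\ge k_*$. As $\varpi\le\frac12$, the errors $C/k_m$ sum to at most $\iota$. Thus $\mathcal G_{m_*}(k_{m_*})$ has probability at least $1-4\iota$. If $m_*<\bar m$, continue with (25), noting that $\varpi^{\bar m-m_*}\ge\varpi k_{\bar m}/k_*$.

We have proved the following alternative.

- **(A)** If $k_{\bar m}\ge k_*$, then with probability at least $1-4\iota$, either $S$ occurs by the end of the trial or at least $k_{\bar m}$ new units are lost during it.
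- **(B)** If $k_{\bar m}<k_*$, then with probability at least $k_{\bar m}/C$, either $S$ occurs by the end of the trial or at least one new unit is lost during it.

#### The logarithmic case

Run one trial, starting at $t_0$. By Proposition 1, Lemma 1 and Cauchy–Schwarz, $A_q(t_0)\le K_0\sqrt\varepsilon$ with probability at least $1-\iota$ if $K_0$ is large.

Since $p<p_c$, (26) gives $k_{\bar m}/N^c\to\infty$. Fewer than $N^c$ units are lost before $S$, so (A) implies
$$\liminf_N\,\mathbb P(S\le t_0+s+\bar mT)\ge1-5\iota.$$
The time $t_0+s+\bar mT$ is $O(\log N)$ and does not depend on $\iota$. Letting $\iota\to0$ proves case 2.

#### The polynomial case

Take $\iota=\frac18$. Precede each trial by $\lceil C\log N\rceil$ waiting blocks of length $T$, and call the combination a *round*.

Before $S$ we have $A_q\le C$. Since $\gamma_1<0$, Lemma 7 shows that, at the end $t$ of the wait, $A_q(t)\mathbf 1_{\{t<S\}}$ has conditional expectation at most $C\sqrt\varepsilon$ given the past of the round. For large $K_0$, with conditional probability at least $\frac12$, either $S$ has occurred or the trial starts with $A_q\le K_0\sqrt\varepsilon$.

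Put $y_N=k_{\bar m}$ in case (A) and $y_N=1$ in case (B). Call a round *successful* if $S$ occurs by its end, or if at least $y_N$ new units are lost during it. Whatever the past, a round is successful with probability at least some deterministic $r_N$, where
$$r_N\ge C^{-1}(1\wedge k_{\bar m}),\qquad r_Ny_N\ge C^{-1}k_{\bar m}.$$

There are $n_N=N^{b-o(1)}$ rounds before time $N^b$. The number of successful ones stochastically dominates a binomial variable with parameters $(n_N,r_N)$. By (26) and the choice of $p$, we have $n_Nr_N\to\infty$. So, with probability tending to one, at least $n_Nr_N/2$ rounds are successful.

On that event, $S>N^b$ would imply that at least
$$\tfrac12n_Nr_Ny_N\ge N^{b+1-ap/2-o(1)}>N^c$$
units are lost before $S$, which is impossible. Hence $\mathbb P(S\le N^b)\to1$. Since $b>a\alpha/2+c-1$ was arbitrary, case 1 follows. ∎

### D.4 Proof of Proposition 2

**Part 1.** If $H\succeq\lambda\,\mathrm{Id}$, then $\|\Psi_t\|\le e^{-\lambda t}$, so $\alpha=\infty$.

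Now suppose $H(u_0)$ has negative eigenvalues, all at most $-2\lambda<0$. Write $w=w_++w_-$, with $w_+$ in the negative spectral subspace and $w_-$ orthogonal to it. Take a ball around $u_0$ on which $\|H-H(u_0)\|\le\lambda$. While $U$ stays in this ball, solutions of $\dot w=-H(U)w$ satisfy
$$\frac d{dt}\big(|w_+|^2-|w_-|^2\big)\ge4\lambda|w_+|^2-2\lambda|w|^2=2\lambda\big(|w_+|^2-|w_-|^2\big).$$
So $\|\Psi_t\|\ge e^{\lambda t}$ on such paths. Staying in the ball up to time $t$ has probability at least $C^{-1}e^{-Ct}$. Hence $\Lambda(p)\ge p\lambda-C$, and $\alpha<\infty$.

**Part 2.** The operator $Q\mapsto\mathcal LQ-HQ-QH$ is self-adjoint on symmetric-matrix-valued functions in $L^2(\mu_*)$. Its semigroup is
$$\mathcal P_tQ(u)=\mathbb E_u\big[\Psi_t^\top Q(U_t)\Psi_t\big].$$
As in Lemma 4, testing against bounded $Q$ shows that the top of its spectrum is at most $\Lambda(2)$. It is at least $\Lambda(2)$, because $\langle\mathrm{Id},\mathcal P_t\mathrm{Id}\rangle\ge\mathbb E_{\mu_*}\|\Psi_t\|^2$. By the Rayleigh principle, the infimum in the statement equals $-\Lambda(2)$. Finally, $\Lambda(2)<0$ if and only if $\alpha>2$. ∎
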